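\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cor}{cor}
\DeclareMathOperator{\bdeg}{bdeg}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Cov}{Cov}

\title{A Note on Bounded $L_1$-Approximating Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sets of bounded Gaussian surface area (GSA) have $L_1$-approximating polynomials whose degree does not depend on the dimension $d$. Lee, Mehrotra, and Zampetakis showed that doubling the degree makes these polynomials non-negative. We ask what it costs to also keep them below $1$ on the ball that carries the Gaussian mass, so that their values there are probabilities.

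We show that the cost can be almost linear in the dimension, but is never linear. For GSA at most $\Gamma$, error $\eps$, and large $d$, the worst-case degree is $d^{1-\delta}$, where $\delta$ lies between $\eps^2/\Gamma^2$ and $(\eps^2/\Gamma^2)^{1/5}$, up to constants and factors of $\log(1/\eps)$. Standard arguments place this degree only between $\sqrt d$ and $d$. On the Boolean cube, the same proof gives noise-stable threshold functions of constant degree for which $d^{0.99}$ quantum queries give vanishing advantage on a uniformly random input.
\end{abstract}

\section{Introduction and Main Result}

Many agnostic learning algorithms rest on the existence of a low-degree polynomial that is close in $L_1$-norm to the indicator $\one_H$ of the target set \cite{KKMS08}. Under the standard Gaussian measure $\gamma_d$ on $\R^d$, the degree is controlled by the \emph{Gaussian surface area}
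\[
\Gamma(H)=\liminf_{r\downarrow0}\ \gamma_d\{x\notin H:\operatorname{dist}(x,H)\le r\}/r .
\]
(As usual, all sets are Borel and have boundary of measure zero.) If $\Gamma(H)\le\Gamma$, then degree $O(\Gamma^2\eps^{-2}\log(1/\eps))$ achieves error $\eps$ in every dimension \cite{KOS08,PSW26}. Motivated by learning from positive examples, Lee, Mehrotra, and Zampetakis \cite{LMZ26} proved the same bound for polynomials with range in $[0,\infty)$.

An indicator satisfies two range constraints, $\one_H\ge0$ and $\one_H\le1$. By \cite{LMZ26}, applied to $H$ or to its complement, an approximating polynomial can inherit either one essentially for free. \emph{Can it inherit both?} A polynomial that is bounded on all of $\R^d$ is constant, so we impose the upper constraint only on the ball $B_d=\{x:|x|\le2\sqrt d\}$, which has Gaussian measure at least $1-e^{-d/2}$.

\begin{definition}[Bounded $L_1$-Approximation]\label{def:bounded}
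A polynomial $q$ is a \emph{bounded $\eps$-approximating polynomial} for $H\subseteq\R^d$ if
\[
\E_{x\sim\gamma_d}|q(x)-\one_H(x)|\le\eps,\qquad q\ge0\text{ on }\R^d,\qquad\text{and}\qquad q\le1\text{ on }B_d .
\]
Let $\bdeg(d,\Gamma,\eps)$ be the least $k$ such that every $H\subseteq\R^d$ with $\Gamma(H)\le\Gamma$ has such a polynomial of degree at most $k$.
\end{definition}

For fixed $\Gamma$ and $\eps$, standard tools leave a wide gap. Bernstein's inequality shows that a halfspace needs degree $\Omega(\sqrt d)$, and the Hermite expansion of a smoothed indicator becomes uniformly accurate on $B_d$ at degree $O(d)$. Our main result is that neither bound is the truth in general.

\begin{theorem}[Bounded $L_1$-Approximation for GSA Classes]\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $\Gamma\ge1$, $\eps\in(0,1/2)$, and $d\ge d_0(\Gamma,\eps)$,
\[
1-C\left(\frac{\eps^2\log(1/\eps)}{\Gamma^2}\right)^{1/5}
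\ \le\ \frac{\log\bdeg(d,\Gamma,\eps)}{\log d}\ \le\
1-\frac{c\,\eps^2}{\Gamma^2\log(1/\eps)} .
\]
\end{theorem}

Thus, for every $\delta>0$, there are sets of constant GSA on which the second range constraint raises the degree from $O(1)$ to at least $d^{1-\delta}$, even at error $0.49$. Nevertheless, every class of bounded GSA admits a polynomial saving over degree $d$.

The lower bound does not depend on the details of Definition~\ref{def:bounded}. We prove it assuming only that $|q|\le M$ on $K_d$, where $M$ is any constant and the $K_d$ are any rotation-invariant sets with $\gamma_d(K_d)\to1$, such as thin shells. Both bounds also have versions on the Boolean cube.

\begin{theorem}[Bounded $L_1$-Approximation on the Cube]\label{thm:cube}
Give $\{\pm1\}^d$ the uniform distribution.
\begin{enumerate}
\item For every $\delta\in(0,1)$, there are $J\le\delta^{-5}$ and degree-$J$ polynomial threshold functions $h_d\colon\{\pm1\}^d\to\{0,1\}$ such that every $q\colon\{\pm1\}^d\to[0,1]$ of degree at most $d^{1-\delta}$ has $\E|q-h_d|\ge\frac12-o(1)$. These functions are noise stable: for $\rho$-correlated $x$ and $y$, $\Pr[h_d(x)\ne h_d(y)]\to\frac1\pi\arccos(\rho^J)$.
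\item Let $j\ge1$, $\alpha\in(0,1)$, and $d\ge d_0(j,\alpha)$. If $h\colon\{\pm1\}^d\to\{0,1\}$ and $2h-1$ has Fourier weight at most $\alpha^2$ above degree $j$, then some $q\colon\{\pm1\}^d\to[0,1]$ of degree at most $d^{1-1/(2j+2)}$ has $\E|q-h|\le6\alpha$.
\end{enumerate}
\end{theorem}

The acceptance probability of a $T$-query quantum algorithm is a $[0,1]$-valued polynomial of degree at most $2T$ \cite{BBCMW01}. Hence $\frac12d^{1-\delta}$ quantum queries give only $o(1)$ advantage in predicting $h_d$ on a random input.

For the lower bound, we build a constant-degree form that is nearly orthogonal to all bounded polynomials of degree $d^{1-\delta}$. Starting from a single variable, we repeatedly apply a random rotation and then replace each variable by a product of seven new ones. Each round multiplies $\delta$ by $2/3$. For the upper bound, we realize a scaled-down copy of the usual approximator as a quadratic form of a contraction. We then scale it back up by a method borrowed from quantum walks.

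\subsection*{Proof of the Lower Bound in Theorem~\ref{thm:main}}

Write $x^S=\prod_{i\in S}x_i$. For multilinear polynomials, $\langle\cdot,\cdot\rangle$ denotes the inner product of coefficient vectors. It equals the $L_2$ inner product under the Gaussian measure and on the cube. A \emph{unit form} of degree $J$ is a polynomial $W=\sum_{|S|=J}w_Sx^S$ with $\sum_Sw_S^2=1$. For such a form on $\R^n$, define
\[
\cor_k(W)=\sup\Big\{\E_{x\sim\gamma_n}\big[q(x/|x|)\,W(x)\big]\ :\ \deg q\le k,\ |q|\le1\text{ on the unit sphere}\Big\}.
\]

We use three standard facts about harmonic polynomials, a class that includes all multilinear ones. Every polynomial agrees on the unit sphere with a harmonic polynomial of no larger degree. The homogeneous harmonic polynomials of a given degree form an irreducible representation of the orthogonal group. Those of different degrees are orthogonal on the sphere.

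Let $P$ be harmonic with degree-$s$ homogeneous part $P_s$, and let $W$ be harmonic and homogeneous of degree $s$. Since $|x|$ and $x/|x|$ are independent, the last fact gives
\begin{equation}\label{eq:harmonic}
\E[P(x/|x|)W(x)]=\kappa_{n,s}\,\E[P_s(x)W(x)],\qquad\text{where}\qquad\kappa_{n,s}=\frac{\E|x|^s}{\E|x|^{2s}}\le n^{-s/2}.
\end{equation}
For fixed $s$, we have $\kappa_{n,s}=(1+o(1))n^{-s/2}$.

We also use Bernstein's growth bound. If a univariate polynomial $g$ of degree at most $k$ has $|g|\le1$ on $[-1,1]$, then
\begin{equation}\label{eq:growth}
|g(\zeta)|\le\big(|\zeta|+\sqrt{1+|\zeta|^2}\big)^k\le e^{k|\zeta|}\qquad\text{for all }\zeta\in\mathbb C .
\end{equation}

\medskip\noindent\textbf{Step 1: Monomials.} A bounded polynomial has tiny correlation with every long monomial.

\begin{lemma}\label{lem:monomial}
If $k\ge1$ and $S\subseteq[n]$ has size $s\ge1$, then $\cor_k(x^S)\le\big(ek/\sqrt{ns}\big)^s$.
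\end{lemma}

\begin{proof}
Let $q$ be as in the definition of $\cor_k$. We may take $q$ harmonic, and then $|q|\le1$ on the unit ball by the maximum principle. For a unit vector $\omega$, apply \eqref{eq:growth} to $g(\zeta)=q(\zeta\omega)$. Cauchy's estimate on the circle $|\zeta|=s/k$ gives $|q_s(\omega)|\le(ek/s)^s$.

Let $a$ be the coefficient of $x^S$ in $q_s$. Let $\sigma$ have independent uniform signs on $S$ and zeros elsewhere. Then $\E[q_s(\sigma/\sqrt s)\,\sigma^S]=a\,s^{-s/2}$, because $x^S$ is the only degree-$s$ monomial that is odd in every variable of $S$. Hence $|a|\le(ek/\sqrt s)^s$. Gaussian integration by parts gives $\E[q_s(x)x^S]=a$, and \eqref{eq:harmonic} completes the proof.
\end{proof}

\noindent\textbf{Step 2: A random rotation.} After a rotation, a form that is hard for polynomials bounded on the sphere is also hard for polynomials that satisfy only a product-type bound.

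\begin{lemma}\label{lem:rotation}
Fix $J\ge1$, $\tau>0$, and a mean-zero random variable $Y$ with $\E|Y|\le1$ and all moments finite. Let $\mathcal Q_D$ be the set of multilinear polynomials $Q$ on $\R^n$ of degree at most $D$ such that
\[
|Q(z)|\le2\prod_{i=1}^n\E|1+z_iY|\qquad\text{whenever }|z|\le\sqrt n .
\]
If $n\ge n_0(J,\tau,Y)$, then for every $D\ge1$ and every unit form $W$ of degree $J$, there is a unit form $\widetilde W$ of degree $J$ with $|\langle Q,\widetilde W\rangle|\le n^\tau\cor_D(W)$ for all $Q\in\mathcal Q_D$.
\end{lemma}

\begin{proof}
Implicit constants depend only on $J,\tau,Y$. The function $\psi(z)=\E|1+zY|-1$ is convex and satisfies $0\le\psi(z)\le|z|$. Moreover, for every $a\ge1$,
\[
\psi(z)=2\,\E\max\{0,-1-zY\}\le2|z|^a\,\E|Y|^a .
\]
Put $\eta=n^{-\tau/(2J)}$ and $a=\lceil2J/\tau\rceil$. Since $e^\psi\le1+\psi e^\psi$, a standard Gaussian $g$ satisfies
\[
\E e^{\psi(\eta g)}\le1+2\eta^a\,\E|Y|^a\,\E\big[|g|^ae^{|g|}\big]=1+O(1/n).
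\]
Let $x\sim\gamma_n$, $\omega=x/|x|$, and $r=\eta\,\E|x|\le\sqrt n$. Then $\E[\eta x\mid\omega]=r\omega$, so Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E\prod_i\big(1+\psi(r\omega_i)\big)\le\E\,e^{\sum_i\psi(r\omega_i)}\le\E\,e^{\sum_i\psi(\eta x_i)}=O(1).
\end{equation}

Let $U$ be a Haar-random orthogonal matrix. Let $W_U$ be the orthogonal projection of $x\mapsto W(Ux)$ in $L_2(\gamma_n)$ onto the multilinear forms of degree $J$. The set $\mathcal Q_D$ is compact and symmetric. We can therefore choose $Q_U\in\mathcal Q_D$, measurably in $U$, with $\langle Q_U,W_U\rangle=\max_{Q\in\mathcal Q_D}|\langle Q,W_U\rangle|$. Define
\[
\bar q(y)=\E_U\,Q_U(rU^\top y).
\]
This polynomial has degree at most $D$, and \eqref{eq:jensen} shows that it is $O(1)$ on the unit sphere. Substituting $Ux$ for $x$ and using \eqref{eq:harmonic},
\[
O(\cor_D(W))\ge\E[\bar q(x/|x|)W(x)]=\E_U\E_x[Q_U(rx/|x|)W(Ux)]=r^J\kappa_{n,J}\,\E_U\langle Q_U,W_U\rangle .
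\]
Here $r^J\kappa_{n,J}=(1+o(1))n^{-\tau/2}$. By Markov's inequality, $\langle Q_U,W_U\rangle=O(n^{\tau/2}\cor_D(W))$ with probability at least $1/2$.

It remains to normalize. The homogeneous harmonic polynomials of degree $J$ form a space of dimension at most $\binom{n+J-1}{J}$, in which the multilinear forms have dimension $\binom nJ$. By irreducibility and Schur's lemma, $\E\|W_U\|_2^2$ is the ratio of the two dimensions, which is $1-o(1)$. As $\|W_U\|_2\le1$, we get $\|W_U\|_2\ge1/2$ with probability $1-o(1)$. Fix $U$ with both properties and take $\widetilde W=W_U/\|W_U\|_2$.
\end{proof}

\noindent\textbf{Step 3: The recursion.}

\begin{lemma}\label{lem:recursion}
Fix an integer $t\ge0$ and $\beta\in(0,1/6)$, and put $\delta_t=(2/3)^{t+1}$. For every sufficiently large multiple $n$ of $7^t$, there is a unit form $W$ of degree $7^t$ on $\R^n$ with $\cor_{n^{1-\delta_t}}(W)\le n^{-\beta}$.
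\end{lemma}

\begin{proof}
For $t=0$, take $W=x_1$. Lemma~\ref{lem:monomial} gives $\cor_{n^{1/3}}(W)\le en^{-1/6}$.

Suppose the statement holds for $t$, and fix $\beta<\beta'<1/6$. Let $n$ be a large multiple of $7^t$, and put
\[
D=n^{1-\delta_t},\qquad N=7n,\qquad k=N^{1-\delta_{t+1}} .
\]
Let $Y$ be a product of seven independent standard Gaussians. The induction hypothesis and Lemma~\ref{lem:rotation}, with small enough $\tau$, give a unit form $\widetilde W$ of degree $7^t$ such that $|\langle Q,\widetilde W\rangle|\le n^{-\beta'}$ for all $Q\in\mathcal Q_D$. Split the coordinates of $x\sim\gamma_N$ into $n$ groups of seven, and let $Y_i$ be the product of the $i$th group. Then
\[
W'(x)=\widetilde W(Y_1,\dots,Y_n)
\]
is a unit form of degree $7^{t+1}$.

Let $q$ have degree at most $k$ and satisfy $|q|\le1$ on the unit sphere of $\R^N$. Consider the multilinear polynomial
\[
Q^*(z)=\E\Big[q(x/|x|)\prod_{i=1}^n(1+z_iY_i)\Big]=\sum_{S\subseteq[n]}\E\big[q(x/|x|)\,Y^S\big]\,z^S .
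\]
By independence, $|Q^*(z)|\le\prod_i\E|1+z_iY|$.

We claim that the terms of $Q^*$ of degree above $D$ can be discarded. If $|z|\le\sqrt n$, then $\sum_{|S|=\ell}|z^S|\le\|z\|_1^\ell/\ell!\le(en/\ell)^\ell$. For $|S|=\ell$, the monomial $Y^S$ has length $7\ell$. By Lemma~\ref{lem:monomial}, the degree-$\ell$ part of $Q^*$ therefore has absolute value at most
\[
\Big(\frac{en}{\ell}\Big)^{\ell}\Big(\frac{ek}{7\sqrt{n\ell}}\Big)^{7\ell}
=\left(\frac{e^8}{7^7}\Big(\frac kn\Big)^{7}\Big(\frac n\ell\Big)^{9/2}\right)^{\ell}.
\]
We have $k/n\le7n^{-2\delta_t/3}$, and $n/\ell\le n^{\delta_t}$ for $\ell>D$. So for $\ell>D$ and large $n$, this bound is at most $(e^8n^{-\delta_t/6})^\ell\le2^{-\ell}$. In total, these terms contribute at most $1\le\prod_i\E|1+z_iY|$.

Hence the truncation $Q$ of $Q^*$ to degree at most $D$ lies in $\mathcal Q_D$. Since $7^t\le D$ for large $n$,
\[
\E[q(x/|x|)W'(x)]=\langle Q^*,\widetilde W\rangle=\langle Q,\widetilde W\rangle\le n^{-\beta'}\le N^{-\beta}.\qedhere
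\]
\end{proof}

\noindent\textbf{Step 4: From forms to sets.} We next sum independent copies of $W$. A function that is nearly uncorrelated with each copy is then nearly uncorrelated with every threshold of the sum.

\begin{lemma}\label{lem:stein}
Let $W$ be a unit form of degree $J\ge1$. Let $x^{(1)},\dots,x^{(m)}$ be independent, and either all standard Gaussian or all uniform on the cube. Put $\xi_a=W(x^{(a)})$ and $V=m^{-1/2}\sum_a\xi_a$. Suppose that $F=F(x^{(1)},\dots,x^{(m)})$ satisfies $|F|\le1$ and
\[
\big|\E[F\xi_a\mid(x^{(b)})_{b\ne a}]\big|\le1/m\qquad\text{for every }a .
\]
Then $|\Cov(F,\one_{V>\theta})|=O_J(m^{-1/4})$, uniformly in $\theta\in\R$.
\end{lemma}

\begin{proof}
Hypercontractivity gives $\E\xi_a^4\le9^J$ \cite[Chapter 9]{OD14}. By the Berry--Esseen theorem, $V$ is within Kolmogorov distance $O_J(m^{-1/2})$ of a standard Gaussian $Z$.

Let $g\colon\R\to[0,1]$ be $L$-Lipschitz and agree with $\one_{(\theta,\infty)}$ outside $[\theta,\theta+1/L]$. Stein's equation $\phi'(v)-v\phi(v)=g(v)-\E g(Z)$ has a solution with $\|\phi\|_\infty,\|\phi'\|_\infty,\|\phi''\|_\infty\le2L$ \cite[Lemma 2.4]{CGS11}. With $V_a=V-\xi_a/\sqrt m$, Taylor's theorem gives
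\[
V\phi(V)-\phi'(V)=\frac1{\sqrt m}\sum_a\xi_a\phi(V_a)+\Big(\frac1m\sum_a\xi_a^2-1\Big)\phi'(V)+O\Big(\frac{L}{m^{3/2}}\sum_a|\xi_a|^3\Big).
\]
Multiply by $F$ and take expectations. Since $V_a$ does not depend on $x^{(a)}$, the first term contributes at most $2L/\sqrt m$. The other two contribute $O_J(L/\sqrt m)$ by the fourth-moment bound. Thus $|\E[F\cdot(g(V)-\E g(Z))]|=O_J(L/\sqrt m)$.

Replacing $g(V)$ by $\one_{V>\theta}$ and $\E g(Z)$ by $\Pr[V>\theta]$ costs $O_J(1/L+m^{-1/2})$. Take $L=m^{1/4}$.
\end{proof}

\noindent\textbf{Step 5: The hard set.} Let $\varphi$ be the standard Gaussian density, and define $\theta_0>0$ by $\Pr[Z>\theta_0]=\eps$. Then $\varphi(\theta_0)=O(\eps\sqrt{\log(1/\eps)})$. Put
\[
\delta=\big(2\varphi(\theta_0)/\Gamma\big)^{2/5}<1 .
\]
It suffices to show that $\bdeg(d,\Gamma,\eps)>d^{1-\delta}$ for large $d$.

Choose $J=7^t$ with $7^t\le\delta^{-5}<7^{t+1}$. Since $(3/2)^5>7$, we have $\delta_t<\delta$. Let $m=\lfloor\log d\rfloor$, and let $n$ be the largest multiple of $J$ with $mn\le d$. For large $d$, we have $k:=d^{1-\delta}\le n^{1-\delta_t}$. Take $W$ from Lemma~\ref{lem:recursion} with $\beta=1/7$. Define $V$ as in Lemma~\ref{lem:stein}, using $m$ disjoint blocks of $n$ coordinates of $x\in\R^d$, and let $H_\theta=\{V>\theta\}$.

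We first choose a level with small surface area. Fix a compact interval $I\subset(0,\theta_0)$ of positive length on which $\varphi\le\frac32\varphi(\theta_0)$. A point $x\notin H_\theta$ is within distance $r$ of $H_\theta$ only if $V(x)\le\theta\le\max_{|y-x|\le r}V(y)$. Integrate over $\theta\in I$ and over $x$, divide by $r$, and let $r\to0$. Fatou's lemma and dominated convergence give the co-area inequality
\[
\int_I\Gamma(H_\theta)\,d\theta\le\E\big[|\nabla V|\,\one_{V\in I}\big].
\]
Now $|\nabla V|^2$ is an average of $m$ independent copies of $|\nabla W|^2$, which has mean $J$ and, by hypercontractivity, variance $O_J(1)$. The right side is therefore $\sqrt J\,\gamma_1(I)+o(1)$. For large $d$, some $\theta\in I$ thus satisfies
\[
\Gamma(H_\theta)\le2\sqrt J\,\varphi(\theta_0)\le\Gamma .
\]
Let $H=H_\theta$ and $b=\gamma_d(H)$. For large $d$, we have $\eps'-o(1)\le b\le1/2$, where $\eps'=\Pr[Z>\max I]>\eps$.

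Let $q$ have degree at most $k$, with $|q|\le M$ on a rotation-invariant set $K_d$ of measure $1-o(1)$. (For Theorem~\ref{thm:main}, take $M=1$ and $K_d=B_d$.) Put $F=q\one_{K_d}/M$. Fix the coordinates outside block $a$, and fix $|x^{(a)}|$. This fixes $|x|$. As a function of $x^{(a)}/|x^{(a)}|$, $F$ is then either zero or a polynomial of degree at most $k$ bounded by $1$ on the sphere. Averaging first over the direction and then over the norm of $x^{(a)}$ gives
\[
\big|\E_{x^{(a)}}[F\,W(x^{(a)})]\big|\le\cor_k(W)\le n^{-1/7}\le1/m .
\]
Lemma~\ref{lem:stein}, applied after averaging $F$ over any unused coordinates, gives $\Cov(F,\one_H)=o(1)$. The function $\chi=(\one_H-b)/(1-b)$ has $|\chi|\le1$. Hence, for large $d$,
\[
\E|q-\one_H|\ \ge\ \E[\chi\cdot(\one_H-MF)]-\gamma_d(\R^d\setminus K_d)\ =\ b-o(1)\ >\ \eps .
\]
This proves the lower bound.\qed

\subsection*{Proof of the Upper Bound in Theorem~\ref{thm:main}}

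We start from the known unconstrained approximator.

\begin{lemma}[\cite{KOS08,PSW26}]\label{lem:known}
Let $f=2\cdot\one_H-1$ and $\rho\in[0,1]$. Let $p$ be the degree-$j$ Hermite truncation of the Ornstein--Uhlenbeck smoothing of $f$ with parameter $\rho$. Then
\[
\|p\|_{L_2(\gamma_d)}\le1\qquad\text{and}\qquad\|f-p\|_{L_1(\gamma_d)}\le2\sqrt\pi\,\Gamma(H)\sqrt{1-\rho}+\rho^{j+1}.
\]
\end{lemma}

Write $\clip(s)=\max\{-1,\min\{1,s\}\}$. The main step is that a constant-degree polynomial can be clipped in sublinear degree.

\begin{lemma}\label{lem:clip}
Fix $j\ge1$ and $\alpha\in(0,1)$, and let $d\ge d_0(j,\alpha)$. Let $\mu$ be $\gamma_d$ or the uniform distribution on $\{\pm1\}^d$. For every polynomial $p$ of degree at most $j$ with $\|p\|_{L_2(\mu)}\le1$, there is a polynomial $q_0$ of degree $O_{j,\alpha}(d^{2j/(2j+1)}\log d)$ such that
\[
|q_0|\le1\text{ on }B_d\qquad\text{and}\qquad\E_\mu\big[\one_{B_d}\,|q_0-\clip(p)|\big]\le5\alpha .
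\]
\end{lemma}

\begin{proof}
Implicit constants depend only on $j$ and $\alpha$. On the cube, take $p$ multilinear. Let $\nabla^ap$ be the tensor of $a$th derivatives of $p$, and give all tensors the Euclidean norm. The Hermite or Fourier expansion of $p$ shows that $\E_\mu|\nabla^ap|^2\le j^a$. Put $k=\lceil d^{2j/(2j+1)}\rceil$, so that $j\le k\le d$ and $(d/k)^j\le\sqrt k$.

\smallskip\noindent\emph{Writing $p$ as a quadratic form.} Let $R=\sqrt{8d}$. To $x\in B_d$ and either choice of sign, associate the unit vectors
\[
u=\Big(x/R,\ 1/\sqrt2,\ \pm\sqrt{1/2-|x|^2/R^2}\Big)\in\R^{d+2}\qquad\text{and}\qquad v=u^{\otimes k}.
\]
Let $e_*=\sqrt2\,e_{d+1}$, so that $\langle e_*,u\rangle=1$. Write $\bar w$ for the first $d$ coordinates of $w\in\R^{d+2}$. Let $T$ be the symmetric $j$-tensor that homogenizes $p$:
\[
\langle T,w^{\otimes j}\rangle=\langle e_*,w\rangle^j\,p\big(R\bar w/\langle e_*,w\rangle\big).
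\]
Let $\Sym$ be the orthogonal projection onto symmetric $k$-tensors, and define the matrix
\[
A=\Sym\,\big(T(e_*^{\otimes j})^\top\otimes I^{\otimes(k-j)}\big)\,\Sym .
\]
It does not depend on $x$, and it satisfies
\[
\langle v,Av\rangle=p(x),\qquad|A^\top v|\le2^{j/2}|p(x)|,\qquad Av=\Sym(T\otimes u^{\otimes(k-j)}).
\]

To bound $|Av|$, define the linear map $\Lambda w=R\bar w-\langle e_*,w\rangle x$. It has $\Lambda u=0$ and $\|\Lambda\|\le2R$. Taylor expansion of $p$ at $x$ gives
\[
\langle T,w^{\otimes j}\rangle=\sum_{a=0}^j\langle T_a,w^{\otimes a}\rangle\langle e_*,w\rangle^{j-a},\qquad\text{where}\qquad T_a=\frac1{a!}(\Lambda^\top)^{\otimes a}\nabla^ap(x).
\]
Hence $Av=\sum_a\Sym G_a$, where $G_a=T_a\otimes e_*^{\otimes(j-a)}\otimes u^{\otimes(k-j)}$. For a uniform permutation $\pi$ of the $k$ slots, $|\Sym G_a|^2=\E_\pi\langle G_a,\pi G_a\rangle$. Every slot of $T_a$ is orthogonal to $u$, so this inner product vanishes unless $\pi$ sends the first $a$ slots into the first $j$. That event has probability at most $(j/k)^a$. Therefore
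\[
|\Sym G_a|^2\le(j/k)^a\,2^j\,(2R)^{2a}\,|\nabla^ap(x)|^2=O(\sqrt k)\,|\nabla^ap(x)|^2 .
\]
Let $A_0=(A+A^\top)/2$. We have shown that, for a constant $C_j$,
\[
\langle v,A_0v\rangle=p(x)\qquad\text{and}\qquad|A_0v|^2\le\Delta(x):=C_j\sqrt k\sum_{a=0}^j|\nabla^ap(x)|^2 .
\]

Choose $\lambda\ge1$ with $\lambda=O(\sqrt k)$ and $\E_\mu\Delta\le\alpha\lambda$. Let $A_1=\clip(A_0/\lambda)$, where $\clip$ acts on the eigenvalues, and put $y(u)=\langle v,A_1v\rangle\in[-1,1]$. Since $|s-\lambda\clip(s/\lambda)|\le s^2/\lambda$ for all real $s$,
\begin{equation}\label{eq:scaled}
|\lambda\,y(u)-p(x)|\le\Delta(x)/\lambda .
\end{equation}

\smallskip\noindent\emph{Scaling back up.} By Jackson's theorem, $s\mapsto\clip(\lambda s)$ is uniformly within $\alpha$ on $[-1,1]$ of a polynomial $\sum_{\ell\le r}c_\ell\mathsf C_\ell$ with $r=O(\sqrt k)$. Here $\mathsf C_\ell$ is the $\ell$th Chebyshev polynomial, and $|c_\ell|\le4$ because the sum is bounded by $2$. Substituting $y(u)$ directly would cost degree $2kr$, which is too large.

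Instead, for a symmetric matrix $0\preceq P\preceq I$, define the contraction
\[
G(P)=\begin{pmatrix}2P-I&0\\0&-I\end{pmatrix}\mathcal U,\qquad\text{where}\qquad
\mathcal U=\begin{pmatrix}A_1&\sqrt{I-A_1^2}\\ \sqrt{I-A_1^2}&-A_1\end{pmatrix}.
\]
Let $\hat v=(v,0)$. The matrix $\mathcal U$ is a symmetric involution with $\langle\hat v,\mathcal U\hat v\rangle=y(u)$, and $G(vv^\top)=(2\hat v\hat v^\top-I)\,\mathcal U$. On the span of $\hat v$ and $\mathcal U\hat v$, this product of reflections is a rotation by $\arccos y(u)$. Thus
\[
\langle\hat v,G(vv^\top)^\ell\,\hat v\rangle=\mathsf C_\ell(y(u)).
\]

We now replace $vv^\top$ by a matrix of much lower degree in $u$. The matrix
\[
N_u=\frac1k\sum_{i=1}^kI^{\otimes(i-1)}\otimes uu^\top\otimes I^{\otimes(k-i)}
\]
is quadratic in $u$. It fixes $v$, and its eigenvalues on $v^\perp$ lie in $[0,1-1/k]$. Put
\[
P_u=\Big(\mathsf C_L\big(\tfrac k{k-1}N_u\big)\Big/\mathsf C_L\big(\tfrac k{k-1}\big)\Big)^2 .
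\]
We have $\mathsf C_L(\frac k{k-1})\ge d$ for some $L=O(\sqrt k\log d)$. For this $L$, we get $0\preceq P_u\preceq I$ and $\|P_u-vv^\top\|\le d^{-2}$. Telescoping gives $\|G(P_u)^\ell-G(vv^\top)^\ell\|\le2\ell d^{-2}$. Define
\[
\tilde q(u)=\sum_{\ell\le r}c_\ell\,\langle\hat v,G(P_u)^\ell\,\hat v\rangle .
\]
This is a polynomial in $u$ of degree at most $2k+4rL=O(k\log d)$. For large $d$ and every unit vector $u$,
\[
|\tilde q(u)-\clip(\lambda y(u))|\le\alpha+8r^2d^{-2}\le2\alpha .
\]

Finally, let $q_0(x)$ be the average of $\tilde q(u)/(1+2\alpha)$ over the two signs in the definition of $u$. Odd powers of the square root cancel, so $q_0$ is a polynomial in $x$ of degree at most $\deg\tilde q$. On $B_d$, we have $|q_0|\le1$ and, by \eqref{eq:scaled}, $|q_0-\clip(p)|\le4\alpha+\Delta/\lambda$. Taking expectations proves the lemma.
\end{proof}

Now let $\Gamma(H)\le\Gamma$ and $\alpha=\eps/7$. Lemma~\ref{lem:known}, with $1-\rho=\alpha^2/(16\pi\Gamma^2)$, gives $p$ with $\|p\|_2\le1$ and $\|f-p\|_1\le\alpha$, of degree at most $j=O(\Gamma^2\eps^{-2}\log(1/\eps))$. Take $q_0$ from Lemma~\ref{lem:clip} and apply the squaring step of \cite{LMZ26}:
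\[
q=\tfrac14(1+q_0)^2 .
\]
Then $q\ge0$ everywhere and $q\le1$ on $B_d$. For large $d$, its degree $k'$ is at most $d^{1-1/(2j+2)}$.

On $B_d$, we have $|q-\one_H|\le|q_0-f|\le|q_0-\clip(p)|+|p-f|$. So the ball contributes at most $6\alpha$ to the error. Outside it, \eqref{eq:growth} gives $q(x)\le e^{k'|x|/(2\sqrt d)}$. By Cauchy--Schwarz and Gaussian concentration,
\[
\E\big[q\,\one_{\R^d\setminus B_d}\big]\le e^{-d/4}\big(\E\,e^{k'|x|/\sqrt d}\big)^{1/2}\le\exp\Big(-\frac d4+\frac{k'}2+\frac{k'^2}{4d}\Big)=o(1).
\]
The total error is thus $6\alpha+o(1)\le\eps$ for large $d$, uniformly in $H$.\qed

\subsection*{Proof of Theorem~\ref{thm:cube}}

For the first part, choose $t,J,m,n,W$ from $\delta$ as in Step 5. If a multilinear $Q$ is bounded by $1$ on $\{\pm1\}^n$ and $\sigma$ is uniform on the cube, then
\[
|Q(z)|=\Big|\E\Big[Q(\sigma)\prod_i(1+z_i\sigma_i)\Big]\Big|\le\prod_i\E|1+z_i\sigma_i| .
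\]
Apply Lemma~\ref{lem:rotation} with $Y$ a uniform sign. It gives a unit form $\widetilde W$ with $|\langle Q,\widetilde W\rangle|\le n^{-1/8}\le1/m$ for every such $Q$ of degree at most $d^{1-\delta}$.

Let $V$ be the normalized sum of $m$ copies of $\widetilde W$ on disjoint blocks, and let $h_d=\one_{V>0}$. Restricting $q$ to one block preserves its range and does not raise its degree, so Lemma~\ref{lem:stein} gives $\Cov(q,h_d)=o(1)$. Since $\E h_d=\frac12+o(1)$,
\[
\E|q-h_d|=\E q+\E h_d-2\,\E[qh_d]=\tfrac12+o(1).
\]
For $\rho$-correlated $x$ and $y$, the central limit theorem shows that $(V(x),V(y))$ converges in law to a standard Gaussian pair with correlation $\rho^J$. The signs of such a pair differ with probability $\frac1\pi\arccos(\rho^J)$.

For the second part, apply Lemma~\ref{lem:clip} to the degree-$j$ Fourier truncation of $2h-1$, and take $q=\frac14(1+q_0)^2$. The cube lies in $B_d$, so the error is at most $6\alpha$, as above.\qed

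\section{Discussion and Related Work}

Together with \cite{LMZ26}, Theorem~\ref{thm:main} separates one-sided from two-sided range constraints. With one constraint, $\Gamma^2/\eps^2$ bounds the degree, up to a logarithm. With both, the same quantity controls how close the exponent of $d$ is to $1$. Sandwiching polynomials (see \cite{KSV26}) behave differently. Each of them obeys a one-sided constraint, and halfspaces have sandwiching polynomials of dimension-free degree.

Some dependence on the dimension was known to be necessary on the cube. Dinur, Friedgut, Kindler, and O'Donnell \cite{DFKO07} showed that bounded polynomials of constant degree are close to juntas, so they cannot approximate majority. Ambainis and de Wolf \cite{AdW01} showed that the average-case quantum query complexity of majority is roughly $\sqrt d$. We know of no earlier lower bound polynomially beyond $\sqrt d$ for bounded approximation of a noise-stable function under the Gaussian or uniform distribution. Arguments based only on Fourier tails cannot give one, since these functions are concentrated on constant degrees.

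The closest results concern \emph{pointwise} approximation. Bun and Thaler \cite{BT17} proved $d^{1-\delta}$ lower bounds on the approximate degree of constant-depth circuits, and Sherstov \cite{She22} did so for DNF formulas of constant width. Such formulas are close to constant-size juntas under the uniform distribution \cite{OD14}, so they are easy in the sense studied here.

Several ideas in the proofs come from this literature. The plan of raising the exponent round by round follows \cite{BT17}. With products of $s$ variables in place of seven, the first round of Lemma~\ref{lem:recursion} reaches any exponent below $3/4-1/(2s)$, the value that Bun, Kothari, and Thaler \cite{BKT18} obtained for $s$-distinctness using dual polynomials. Evaluating a bounded multilinear polynomial at small Gaussian points is a device of Raz and Tal \cite{RT19}, and Tal \cite{Tal20} used Haar-random rotations for query lower bounds. The second half of Lemma~\ref{lem:clip} is modeled on quantum walk search \cite{Amb07,MNRS11}. It uses the Chebyshev identity for products of reflections (see \cite{LC19}) and the Chebyshev approximation of AND \cite{NS94}. The bound on $|Av|$ is a tensor version of Hoeffding's variance bound for $U$-statistics.

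Theorem~\ref{thm:main} determines the gap between the exponent and $1$ only up to a polynomial. We do not know the correct power of $\eps^2/\Gamma^2$. Our hard sets also rely on random rotations, and the theorem treats $\Gamma$ and $\eps$ as fixed. Explicit examples, and the degree required by geometric classes such as convex sets, remain open.

\begin{thebibliography}{BBCMW01}
\small

\bibitem[AdW01]{AdW01} A.~Ambainis and R.~de Wolf. Average-case quantum query complexity. \emph{J. Phys. A} 34, 2001.

\bibitem[Amb07]{Amb07} A.~Ambainis. Quantum walk algorithm for element distinctness. \emph{SIAM J. Comput.} 37, 2007.

\bibitem[BBCMW01]{BBCMW01} R.~Beals, H.~Buhrman, R.~Cleve, M.~Mosca, and R.~de Wolf. Quantum lower bounds by polynomials. \emph{J. ACM} 48, 2001.

\bibitem[BKT18]{BKT18} M.~Bun, R.~Kothari, and J.~Thaler. The polynomial method strikes back: tight quantum query bounds via dual polynomials. \emph{STOC}, 2018.

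\bibitem[BT17]{BT17} M.~Bun and J.~Thaler. A nearly optimal lower bound on the approximate degree of $\mathrm{AC}^0$. \emph{FOCS}, 2017.

\bibitem[CGS11]{CGS11} L.~H.~Y.~Chen, L.~Goldstein, and Q.-M.~Shao. \emph{Normal Approximation by Stein's Method}. Springer, 2011.

\bibitem[DFKO07]{DFKO07} I.~Dinur, E.~Friedgut, G.~Kindler, and R.~O'Donnell. On the Fourier tails of bounded functions over the discrete cube. \emph{Israel J. Math.} 160, 2007.

\bibitem[KKMS08]{KKMS08} A.~T.~Kalai, A.~R.~Klivans, Y.~Mansour, and R.~A.~Servedio. Agnostically learning halfspaces. \emph{SIAM J. Comput.} 37, 2008.

\bibitem[KOS08]{KOS08} A.~R.~Klivans, R.~O'Donnell, and R.~A.~Servedio. Learning geometric concepts via Gaussian surface area. \emph{FOCS}, 2008.

\bibitem[KSV26]{KSV26} A.~R.~Klivans, K.~Stavropoulos, and A.~Vasilyan. Sandwiching polynomials for geometric concepts with low intrinsic dimension. arXiv:2602.24178, 2026.

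\bibitem[LC19]{LC19} G.~H.~Low and I.~L.~Chuang. Hamiltonian simulation by qubitization. \emph{Quantum} 3, 2019.

\bibitem[LMZ26]{LMZ26} J.~H.~Lee, A.~Mehrotra, and M.~Zampetakis. A note on non-negative $L_1$-approximating polynomials. arXiv:2605.08072, 2026.

\bibitem[MNRS11]{MNRS11} F.~Magniez, A.~Nayak, J.~Roland, and M.~Santha. Search via quantum walk. \emph{SIAM J. Comput.} 40, 2011.

\bibitem[NS94]{NS94} N.~Nisan and M.~Szegedy. On the degree of Boolean functions as real polynomials. \emph{Comput. Complexity} 4, 1994.

\bibitem[O'D14]{OD14} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[PSW26]{PSW26} L.~Pesenti, L.~Slot, and M.~Wiedmer. Agnostic learning in (almost) optimal time via Gaussian surface area. arXiv:2603.06027, 2026.

\bibitem[RT19]{RT19} R.~Raz and A.~Tal. Oracle separation of BQP and PH. \emph{STOC}, 2019.

\bibitem[She22]{She22} A.~A.~Sherstov. The approximate degree of DNF and CNF formulas. \emph{STOC}, 2022. arXiv:2209.01584.

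\bibitem[Tal20]{Tal20} A.~Tal. Towards optimal separations between quantum and randomized query complexities. \emph{FOCS}, 2020.

\end{thebibliography}
\end{document}
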